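# Counting the fast limit points of the canonical dual algorithm for linearly constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical dual algorithm of Xing, Fang, Sheu and Wang looks for a global minimizer by restarting, so it matters how many points it can end at. Call a Karush–Kuhn–Tucker point θ-fast if the algorithm, restricted to the face of that point, contracts by a factor θ < 1. For fixed θ and every K, we prove that a quadratic program with m inequality constraints has O(2^m/m^K) θ-fast points. The bound is uniform in the dimension and the data, and needs no assumption on slacks, multipliers or distances. For fixed θ and d, the θ-fast points on faces of codimension d obey the upper bound theorem estimate O(m^⌊d/2⌋), up to a power of the logarithm of their aspect ratio. For fixed θ and a fixed number of negative eigenvalues, there are O((2−ε)^m) θ-fast strict local minimizers. All three bounds deteriorate as θ tends to 1.

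**Keywords:** Quadratic programming; Global optimization; Canonical duality; Upper bound theorem

## 1. Introduction

We consider the problem

$$
\min\ p(x)=\tfrac12x^TQx+f^Tx\quad\text{s.t.}\quad s_i(x):=b_i-a_i^Tx\ge 0,\quad i=1,\dots,m, \tag{1}
$$

where $x\in\mathbb R^n$ and $Q$ is symmetric with least eigenvalue $\lambda_0$. The problem is NP-hard already with one negative eigenvalue [9]. With two, even finding a local minimizer is NP-hard [6].

Xing, Fang, Sheu and Wang [13] proposed an iterative canonical dual algorithm (ICDA) for (1), with a parameter $\lambda>\max\{0,-\lambda_0\}$. They suggested restarting it to reach a global minimizer, and they asked for its rate of convergence. Cuong, Lim and Yen [4] proved that the same iteration converges R-linearly to a Karush–Kuhn–Tucker (KKT) point when (1) is solvable. They bound the number of improving restarts by $2^m$, the number of possible active sets.

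How many active sets can actually carry a stable limit point? For concave objectives, strict local minimizers are vertices, and McMullen's upper bound theorem [7] applies. In dimension $d$ it allows only $O(m^{\lfloor d/2\rfloor})$ vertices.

For indefinite objectives, minimizers may lie in faces of any dimension, and counting faces gives nothing: an orthant has $\binom md$ faces of codimension $d$. On the simplex, the classical bound for strict local minimizers is $O(2^m/\sqrt m)$, from Sperner's theorem [12]. The constructions of Bomze, Schachinger and Ullrich [2,3] have more than $1.49^m$ of them.

This paper connects the restart question of [13] with its rate question. We count the *θ-fast* points, at which the ICDA contracts by the factor $\theta<1$ along the active face. For fixed $\theta$ we prove the following.

- There are $O(2^m/m^K)$ θ-fast points, for every $K$ (Theorem 3). This is the main result. It holds for any polyhedron, any inertia of $Q$, and any degree of degeneracy.
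- For fixed $d$, there are at most $m^{\lfloor d/2\rfloor}(\log 4\Lambda)^{O(1)}$ θ-fast points on faces of codimension $d$ (Theorem 2). Here $\Lambda$ is the ratio of the largest to the smallest distance between them. The exponent of $m$ is optimal.
- For a fixed number of negative eigenvalues, there are $O((2-\varepsilon)^m)$ θ-fast strict local minimizers (Theorem 1).

Every strict local minimizer is θ-fast for some $\theta<1$, but our constants depend on $\theta$. We therefore do not settle the natural question of whether all strict local minimizers number $O((2-\varepsilon)^m)$.

The proofs use several known devices. Charging a point to half of its active constraints is Seidel's idea [11]. We combine it with Bang's choice of signs [1], the potential of Novikoff's perceptron argument [8], Ramsey's theorem [10], and an energy increment in the spirit of weak regularity [5].

Section 2 attaches a chart to each fast point and treats few negative eigenvalues. Section 3 proves the upper bound theorem, and Section 4 the main result. Examples are given in Section 5 and remarks in Section 6.

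## 2. Fast points and their charts

Throughout, $|\cdot|$ is the Euclidean norm and $\log$ has base 2. The optimality conditions (19) of [13] show that one ICDA step sends $z$ to

$$
z^+=\arg\min\{p(x)+\tfrac\lambda2|x-z|^2:\ s_i(x)\ge0\text{ for all }i\}.
$$

For a feasible $x$, let

$$
F_x=\{\xi:\ a_i^T\xi=0\text{ whenever }s_i(x)=0\},
$$

and let $d(x)$ be the codimension of $F_x$. Fix a set $D_x$ of $d(x)$ active constraints with linearly independent normals.

**Definition.** Let $0<\theta<1$ and $\mu=\lambda(1/\theta-1)$. A KKT point $x$ of (1) is *θ-fast* if

$$
\xi^TQ\xi\ge\mu|\xi|^2\quad\text{for all }\xi\in F_x. \tag{2}
$$

A vertex that is a KKT point is θ-fast for every $\theta$. The next lemma explains the name. Its nondegeneracy hypothesis is not used anywhere else.

**Lemma 1.** *Suppose that $-\nabla p(x)$ lies in the relative interior of the normal cone at the feasible point $x$. Then $x$ is θ-fast if and only if $|z^+-x|\le\theta|z-x|$ for all $z$ near $x$.*

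**Proof.** Let $P$ be the orthogonal projector onto $F_x$ and $Q_F$ the compression of $Q$ to $F_x$. Put $\xi=\lambda(\lambda I+Q_F)^{-1}P(z-x)$. For $z$ near $x$, the point $x+\xi$ is feasible and has the same active constraints as $x$.

The vector $-\nabla p(x+\xi)-\lambda(x+\xi-z)$ lies in $F_x^\perp$ and is close to $-\nabla p(x)$. It therefore lies in the normal cone, so $z^+=x+\xi$. The norm of $\lambda(\lambda I+Q_F)^{-1}P$ is at most $\theta$ exactly when (2) holds. □

A θ-fast point is the unique minimizer of $p$ on $x+F_x$, so $D_x$ determines $x$. In particular,

$$
\#\{x\ \theta\text{-fast}:\ d(x)\le m/3\}\le\sum_{j\le m/3}\binom mj\le1.89^m. \tag{3}
$$

For two KKT points $x,y$, adding $\nabla p(x)^T(y-x)\ge0$ and $\nabla p(y)^T(x-y)\ge0$ gives

$$
(y-x)^TQ(y-x)\le0. \tag{4}
$$

We now turn the contrast between (2) and (4) into geometry. Put

$$
\eta=\sqrt{(1+\theta)/2},\qquad \kappa=1-\eta\ge(1-\theta)/4 .
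$$

Let $X$ be a set of θ-fast points. Let $V$ be a subspace containing $F_x$ and $y-x$ for all $x,y\in X$. Choose $\nu\in[0,\mu/2]$. The spectral decomposition of the compression of $Q-\nu I$ to $V$ gives linear maps $t:V\to\mathbb R^r$ and $w$ with

$$
\xi^T(Q-\nu I)\xi=|w\xi|^2-|t\xi|^2,\qquad |t\xi|^2\le(\lambda+\nu)|\xi|^2 . \tag{5}
$$

Here $r$ is the number of negative eigenvalues of the compression. By (2), $r\le\dim V-\dim F_x$. By (4), every difference $\Delta$ of two points of $X$ satisfies

$$
|w\Delta|^2+\nu|\Delta|^2\le|t\Delta|^2. \tag{6}
$$

In each application, $r=0$ will force $|X|\le1$, so we assume $r\ge1$.

**Lemma 2.** *For every $x\in X$ there are numbers $\gamma_i^x\ge0$ and unit vectors $g_i^x\in\mathbb R^r$, $i\in D_x$, such that the linear map*

$$
C_x\xi=-\sum_{i\in D_x}(a_i^T\xi)\gamma_i^xg_i^x
$$

*satisfies*

$$
|C_x\xi-t\xi|\le\eta|w\xi|\quad\text{for all }\xi\in V. \tag{7}
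$$

*In particular, for $y\in X$ and $\Delta=y-x$,*

$$
C_x\Delta=\sum_{i\in D_x}s_i(y)\gamma_i^xg_i^x,\qquad
\langle C_x\Delta,t\Delta\rangle\ge\kappa|t\Delta|^2,\qquad
\kappa|t\Delta|\le|C_x\Delta|\le2|t\Delta|. \tag{8}
$$

**Proof.** For $\xi\in F_x$, (2) and (5) give

$$
|w\xi|^2-|t\xi|^2\ge(\mu-\nu)|\xi|^2\ge\frac{\mu-\nu}{\lambda+\nu}|t\xi|^2 .
$$

Hence $w$ is injective on $F_x$, and on $F_x$ we have

$$
|t\xi|^2\le\frac{\lambda+\nu}{\lambda+\mu}|w\xi|^2\le\eta^2|w\xi|^2.
$$

For $\xi\in V$, let $P_x\xi$ be the element of $F_x$ whose image under $w$ is the orthogonal projection of $w\xi$ onto $wF_x$. Define $C_x=t(I-P_x)$. Then

$$
|C_x\xi-t\xi|=|tP_x\xi|\le\eta|wP_x\xi|\le\eta|w\xi|.
$$

Since $C_x$ vanishes on $F_x$, it factors through the functionals $a_i^T$, $i\in D_x$. This gives the stated form. Finally, (8) follows from (6) and (7). □

We call $C_x$ the *chart* at $x$. The next lemma says that a narrow bundle of vectors $g_i^x$ makes the corresponding constraints unnecessary for identifying $x$.

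**Lemma 3.** *Let $x,y\in X$, let $D\subseteq D_x\cap D_y$, and let $g$ be a unit vector. Suppose that all $g_i^x$ with $i\in D_x\setminus D$, and all $g_i^y$ with $i\in D_y\setminus D$, are within $\kappa/5$ of $g$. Then $t(y-x)=0$.*

**Proof.** Put $\Delta=y-x$ and $S=\sum_{i\in D_x}s_i(y)\gamma_i^x$, and suppose that $t\Delta\ne0$. The terms with $i\in D$ vanish, so $|C_x\Delta-Sg|\le\kappa S/5$. By (8), $S\le\frac52|t\Delta|$ and

$$
S\langle g,t\Delta\rangle\ge\kappa|t\Delta|^2-\tfrac\kappa5S|t\Delta|>0 .
$$

Thus $\langle g,t\Delta\rangle>0$. Exchanging $x$ and $y$ gives the opposite inequality. □

**Theorem 1.** *Let $Q$ have $r$ negative eigenvalues, and put $M=(41/(1-\theta))^r$. The number of θ-fast strict local minimizers of (1) is at most*

$$
1.89^m+M\,2^{\,m-m/(3M)} .
$$

**Proof.** Let $X$ be the set of these points, and take $V=\mathbb R^n$ and $\nu=0$. On the segment joining two strict local minimizers, $p$ is strictly concave. Hence $t(y-x)\ne0$ for distinct $x,y\in X$.

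The unit sphere of $\mathbb R^r$ has a $\kappa/5$-net with at most $(1+10/\kappa)^r\le M$ points. For each $x$, some net point $g$ is within $\kappa/5$ of $g_i^x$ for at least $d(x)/M$ indices $i$. Assign to $x$ every pair $(D,g)$ in which $D$ arises from $D_x$ by deleting a subset of these indices.

By Lemma 3, no pair is assigned to two points. Therefore

$$
\sum_{x\in X}2^{d(x)/M}\le M2^m,
$$

and (3) completes the proof. □

## 3. An upper bound theorem

From now on we choose $\nu\in[\mu/4,\mu/2]$ so that the compression of $Q-\nu I$ to $V$ is nonsingular. Then

$$
\langle\xi,\zeta\rangle_*=\langle t\xi,t\zeta\rangle+\langle w\xi,w\zeta\rangle
$$

is an inner product on $V$, with norm $\|\cdot\|$. By (7) and (6),

$$
|C_x\xi|\le\sqrt2\,\|\xi\|,\qquad \|y-x\|\le\sqrt2\,|t(y-x)|\quad(x,y\in X). \tag{9}
$$

Fix $0<\omega\le1$. Partition the unit sphere of $\mathbb R^r$ into *cells* of diameter at most $\omega/8$, with the number of cells depending only on $r$ and $\omega$. Given a *center* $y\in X$, define for $x\in X\setminus\{y\}$

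$$
\rho_x=|t(x-y)|,\qquad u_x=\frac{x-y}{\rho_x},\qquad j_x=\Big\lfloor\frac8\omega\ln\rho_x\Big\rfloor .
$$

Then $|tu_x|=1$, $|wu_x|\le1$ and $\|u_x\|^2\le2$.

To *split* a subset of $X$ at one of its points $y$ means to partition it as follows. One part is $\{y\}$. Two other points $x,z$ lie in the same part if $j_x=j_z$ and $tu_x,tu_z$ lie in the same cell. For such points, $|1-\rho_z/\rho_x|\le\omega/4$ and $|t(x-z)|\le3\omega\rho_x/8$. Hence (9) gives

$$
\|u_x-u_z\|\le\frac{\|x-z\|}{\rho_x}+\Big|1-\frac{\rho_z}{\rho_x}\Big|\,\|u_z\|\le\omega. \tag{10}
$$

**Lemma 4.** *Let $X'\subseteq X$, and let $D\subseteq D_x$ for all $x\in X'$. Suppose that each $x\in X'$ has a vector $e_x\in\mathbb R^r$ with*

$$
|e_x|\le E,\qquad\langle e_x,g_i^x\rangle\ge1\quad(i\in D_x\setminus D).
$$

*Put $R=3E/\kappa$, and let $\omega\le1/(2R)$. Then there is a tree of subsets of $X'$ of height at most $R^2$ with the following properties. Its root is $X'$, its leaves are the singletons, and the children of each nonleaf node are obtained by splitting it at one of its points.*

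**Proof.** Let $v_x\in V$ represent the functional $\xi\mapsto\frac2\kappa\langle e_x,C_x\xi\rangle$ in the inner product $\langle\cdot,\cdot\rangle_*$. By (9), $\|v_x\|\le R$. For $y\in X'$, (8) gives

$$
\langle v_x,y-x\rangle_*\ge\frac2\kappa\sum_is_i(y)\gamma_i^x\ge\frac2\kappa|C_x(y-x)|\ge2|t(y-x)|. \tag{11}
$$

Attach a vector $v$ to each node, starting with $v=0$ at the root. Split a node with at least two points at a point $y$ such that $\langle v,x-y\rangle_*\ge0$ for all $x$ in the node. For each child other than $\{y\}$, choose a representative $z$ and attach the vector $v-u_z$.

We claim that at depth $q$, every node other than a center singleton satisfies $\|v_x-v\|^2\le R^2-q$ for all its points $x$. This holds at the root. Assume it for a node, and let $x$ lie in the child represented by $z$. By (11) and the choice of $y$, we have $\langle v_x-v,u_x\rangle_*\le-2$. Using (10),

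$$
\|v_x-v+u_z\|^2\le\|v_x-v\|^2+2(-2+R\omega)+2\le\|v_x-v\|^2-1 .
$$

This proves the claim. Every nonleaf node has a child other than its center, so the height is at most $R^2$. □

**Theorem 2.** *For all $d\ge1$ and $\theta\in(0,1)$ there is a constant $C=C(d,\theta)$ with the following property. Let $X$ be a set of at least two θ-fast points of (1), each with $d(x)=d$. Let $\Lambda$ be the ratio of the largest to the smallest distance between distinct points of $X$. Then*

$$
|X|\le(C\log2\Lambda)^{144d^2/(1-\theta)^2}\sum_{j\le d/2}\binom mj .
$$

**Proof.** Take $V=\mathbb R^n$, so that $r\le d$. For $x\in X$, choose signs $\epsilon_i$ maximizing the length of $e=\sum_{i\in D_x}\epsilon_ig_i^x$. Changing one sign cannot lengthen $e$, so $\epsilon_i\langle e,g_i^x\rangle\ge1$ for every $i$. Also $|e|\le d$.

After reversing all signs if necessary, the set $D=\{i:\epsilon_i=-1\}$ has at most $d/2$ elements. Group the points of $X$ according to $D$. Lemma 4 applies to each group with $E=d$ and $\omega=1/(2R)$. It gives a tree of height at most

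$$
9d^2/\kappa^2\le144d^2/(1-\theta)^2.
$$

By (5) and (6), the numbers $\rho_x$ at a node differ by a factor of at most $\Lambda\sqrt{1+4\theta/(1-\theta)}$. Hence every node has at most $C\log2\Lambda$ children. Counting leaves and summing over $D$ proves the bound. □

## 4. Fast points in arbitrary position

Theorem 2 says nothing when the points occupy very many scales. To handle that case, we show that scales must be paid for with constraints. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.

The following constants depend only on $\theta$:

$$
\delta=\frac\kappa{10},\qquad\Gamma=\frac3\delta,\qquad B=\frac{18}{\kappa^2},\qquad
\varepsilon=\frac{\kappa^2}{4096\,\Gamma^2(B+2)} .
$$

**Lemma 5.** *Let $m\ge4$ and $X'\subseteq X$. Suppose that $D\subseteq D_x$ and that $J_x=D_x\setminus D$ has exactly $k$ elements for every $x\in X'$. Let $G_x$ be the Gram matrix of $(g_i^x)_{i\in J_x}$, and assume that $G_x\succeq\frac{\delta^2}4I$ for all $x\in X'$. Then the following hold with a constant $C$ depending only on $k$, $r$ and $\theta$.*

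*(a) If $\mathbf 1^TG_x^{-1}\mathbf 1\le k/B$ for all $x\in X'$, then $|X'|\le Cm^{k/2}$.*

*(b) If $G_x\preceq(B+2)I$ for all $x\in X'$, then $|X'|\le m^{k/(1+\varepsilon)}(\log m)^C$.*

**Proof.** Let $V'=\{\xi\in V:a_i^T\xi=0\text{ for }i\in D\}$. It contains all differences of points of $X'$.

For a constraint $i$, let $\varphi_i$ be the restriction of $-a_i^T$ to $V'$, scaled to have norm one with respect to $\|\cdot\|$. If the restriction vanishes, put $\varphi_i=0$. The functional $\varphi_i$ depends on the constraint only, not on a point. For $x,z\in X'$ and $i\in J_x$ we have $\varphi_i(z-x)\ge0$, with equality if $i\in J_z$.

On $V'$ the chart takes the form

$$
C_x\xi=\sum_{i\in J_x}\beta_i^x\varphi_i(\xi)g_i^x,\qquad0\le\beta_i^x\le\Gamma. \tag{12}
$$

The upper bound on $\beta_i^x$ follows from (9) and $G_x\succeq\frac{\delta^2}4I$. We take $\beta_i^x=0$ if $\varphi_i=0$.

The vector $e_x=\sum_i(G_x^{-1}\mathbf 1)_ig_i^x$ satisfies

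$$
\langle e_x,g_i^x\rangle=1\quad(i\in J_x),\qquad |e_x|^2=\mathbf 1^TG_x^{-1}\mathbf 1\le4k/\delta^2 .
$$

Choose $\omega>0$, depending only on $k$ and $\theta$, so small that Lemma 4 applies with $E=2\sqrt k/\delta$ and that

$$
k\Gamma\omega\le\frac\kappa2,\qquad 2\Gamma\omega\Big(1+\sqrt{k(B+2)}\Big)\le\frac\kappa4. \tag{13}
$$

We obtain a tree whose height is bounded in terms of $k$ and $\theta$. In case (a) we may take $E^2=k/B$, and the height is then at most $k/2$.

*Step 1: leading constraints.* Consider a node with center $y$, and a point $x\ne y$ in it. We have $\varphi_i(u_x)\le0$ for $i\in J_x$. Call $i\in J_x$ *leading* for $x$ if $\varphi_i(u_x)\le-\omega$. Since $|C_xu_x|\ge\kappa$, (12) and (13) show that $x$ has a leading constraint.

Choose an integer $L$, depending only on $\omega$, such that $j_x-j_z\ge L$ implies $\rho_z\le\omega\rho_x/2$. If $i$ is leading for $x$ and $j_x-j_z\ge L$, then

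$$
\varphi_i(z-x)=\rho_z\varphi_i(u_z)-\rho_x\varphi_i(u_x)\ge-\sqrt2\rho_z+\omega\rho_x>0 ,
$$

so $i\notin J_z$. Consequently,

$$
\text{if one constraint is leading for both }x\text{ and }z,\text{ then }|j_x-j_z|<L. \tag{14}
$$

Each cell therefore contains at most $mL$ children of the node. Every node has $O(m)$ children, which proves (a).

*Step 2: types.* We turn to (b). Let $\sigma_l(x)$ be the $l$th smallest element of $J_x$, for $l=1,\dots,k$. Draw $x$ uniformly from a nonleaf node, and let $Y$ be the child containing it. We shall prove

$$
\sum_{l=1}^kI(\sigma_l;Y)\ge(1+\varepsilon)H(Y)-O(\log\log m). \tag{15}
$$

Give the center a type of its own. The *type* of any other point $x$ records:

- the cell containing $tu_x$, and the residue of $j_x$ modulo $L$;
- the set of positions $l$ for which $\sigma_l(x)$ is leading;
- the integer $\lfloor\log n_x\rfloor$, where $n_x$ counts the points in the child of $x$ with the same leading positions.

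The type $T$ takes $O(\log m)$ values, because $|X'|\le m^k$.

Condition on a type other than that of the center. Then $Y$ takes some number $2^h$ of values, whose probabilities differ by factors less than 2. Thus $h-1\le H(Y)\le h$. We claim that under this conditioning

$$
\sum_lI(\sigma_l;Y)\ge(1+\varepsilon)h-O(1). \tag{16}
$$

Averaging (16) over types gives (15), since $I(\sigma_l;Y\mid T)\le I(\sigma_l;Y)+H(T)$ and $H(Y)\le H(Y\mid T)+H(T)$.

If $l$ is a leading position, then $\sigma_l$ determines $Y$ by (14). So (16) holds when there are two leading positions. It also holds when $h$ is bounded.

It remains to consider a single leading position $l_0$ and $h\ge64/\omega^2$. In this case it suffices to derive a contradiction from

$$
\sum_{l\ne l_0}I(\sigma_l;Y)<\varepsilon h. \tag{17}
$$

*Step 3: a regular distribution of children.* Let $\Psi(Y)$ be the sum, over $l\ne l_0$, of the relative entropy of the law of $\sigma_l$ given $Y$ with respect to the law of $\sigma_l$. Its mean is the left side of (17). By Markov's inequality, the set $\mathcal G$ of children with $\Psi\le2\varepsilon h$ has probability at least $1/2$. Hence $|\mathcal G|\ge2^h/4$.

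Write $u_Y=u_z$, where $z$ is the representative of the child $Y$. Among probability distributions $\pi$ on $\mathcal G$, choose one that maximizes

$$
\Phi(\pi)=\|\mathbb E_\pi u_Y\|^2+\frac{32}hH(\pi).
$$

Put $\bar u=\mathbb E_\pi u_Y$. Since $\|\bar u\|^2\le2$, comparison with the uniform distribution gives $H(\pi)\ge15h/16-2$. An atom of mass at least $1/4$ would give $H(\pi)\le1+3h/4$. As $h>16$, there is no such atom.

From now on, draw $Y$ from $\pi$, and then draw $x$ from its former conditional law given $Y$. Let $W$ be any function of $x$. Every conditional law of $Y$ given $W$ competes in the maximization of $\Phi$. Averaging over $W$ gives

$$
\mathbb E\,\big\|\mathbb E[u_Y\mid W]-\bar u\big\|^2\le\frac{32}hI(W;Y). \tag{18}
$$

Mutual information is at most the mean relative entropy with respect to any reference law. Under the new law we therefore have

$$
\sum_{l\ne l_0}I(\sigma_l;Y)\le\mathbb E_\pi\Psi\le2\varepsilon h.
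$$

With $\bar u_l=\mathbb E[u_Y\mid\sigma_l]$, inequality (18) yields

$$
\mathbb E\sum_{l\ne l_0}\|\bar u_l-\bar u\|^2\le64\varepsilon. \tag{19}
$$

Order the children by their index $j$. Call an initial segment of mass between $1/4$ and $1/2$ *inner*, and the remaining children *outer*. Let $u^+$ be the conditional mean of $u_Y$ over the outer children. Applying (18) to the indicator of being outer gives

$$
\|u^+-\bar u\|\le8/\sqrt h\le\omega. \tag{20}
$$

By (19), we can fix a point $x$ of the given type, in an inner child, at which

$$
\sum_{l\ne l_0}\|\bar u_l-\bar u\|^2\le256\varepsilon. \tag{21}
$$

*Step 4: the contradiction.* Let $l\ne l_0$ and $i=\sigma_l(x)$. Every point $x'$ of the given type with $\sigma_l(x')=i$ satisfies $|\varphi_i(u_{x'})|<\omega$. By (10) and averaging, $|\varphi_i(\bar u_l)|\le2\omega$. Hence

$$
|\varphi_i(\bar u)|\le2\omega+\|\bar u_l-\bar u\|. \tag{22}
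$$

Now let $i_0=\sigma_{l_0}(x)$ and $g=g_{i_0}^x$. If $z$ represents an outer child, then $j_z-j_x\ge L$, so $\rho_x\le\omega\rho_z/2$. Since $\varphi_{i_0}(z-x)\ge0$, we get $\varphi_{i_0}(u_z)\ge-\omega$. By (20),

$$
\varphi_{i_0}(\bar u)\ge-2\omega. \tag{23}
$$

Insert (21)–(23) into (12), and use $G_x\preceq(B+2)I$. For some $c\ge0$,

$$
|C_x\bar u-cg|\le\Gamma\sqrt{B+2}\,\big(2\omega\sqrt k+16\sqrt\varepsilon\big)+2\Gamma\omega\le\frac\kappa2 .
$$

The last inequality follows from (13) and the value of $\varepsilon$. Since $i_0$ is the only leading constraint of $x$, there is also $c'\ge0$ with

$$
|C_xu_x+c'g|\le k\Gamma\omega\le\frac\kappa2 .
$$

Put $\tau=tu_x$, a unit vector. All children of this type lie in one cell, so $|t\bar u-\tau|\le\omega$. Also $|w\bar u|\le1$. Therefore (7) gives

$$
\langle\tau,C_x\bar u\rangle\ge\kappa-\omega,\qquad\langle\tau,C_xu_x\rangle\ge\kappa .
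$$

Since $\omega<\kappa/2$, it follows that $c\langle\tau,g\rangle>0$ and $-c'\langle\tau,g\rangle>0$. This is impossible, so (17) is false and (15) is proved.

*Step 5: summing over the tree.* Draw $x$ uniformly from $X'$. Let $Y_q$ be the node of depth $q$ containing $x$, kept constant once a leaf is reached. The chain rule gives

$$
\sum_qH(Y_q\mid Y_{q-1})=\log|X'|,\qquad\sum_qI(\sigma_l;Y_q\mid Y_{q-1})\le H(\sigma_l)\le\log m .
$$

The height is bounded, so (15) implies $(1+\varepsilon)\log|X'|\le k\log m+O(\log\log m)$. This proves (b). □

**Theorem 3.** *For every $\theta\in(0,1)$ and every $K>0$ there is a constant $C=C(\theta,K)$ such that (1) has at most*

$$
C\,\frac{2^m}{m^K}
$$

*θ-fast points. The constant does not depend on $n$, $\lambda$ or the data of (1).*

**Proof.** Choose an integer $k\ge16/\delta^2$ with $k\varepsilon/(1+\varepsilon)>K$. Then also $k/2>K$. By Ramsey's theorem [10], there is an integer $d_0$ such that every coloring of the pairs of a $d_0$-element set with $2k^2+1$ colors has a monochromatic subset of size $k^2$. We may assume $m\ge6d_0$.

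Fix a set $D_0$ of constraints. Let $X$ consist of the θ-fast points with $D_0\subseteq D_x$ and $|D_x\setminus D_0|=d_0$. We claim that

$$
|X|=O(m^{d_0-K}). \tag{24}
$$

Take $V=\{\xi:a_i^T\xi=0\text{ for }i\in D_0\}$, so that $r\le d_0$. For each $x\in X$, color a pair $\{i,l\}\subseteq D_x\setminus D_0$ by the multiple $\chi$ of $k^{-2}$ with

$$
\chi\le\langle g_i^x,g_l^x\rangle<\chi+k^{-2}.
$$

Choose a monochromatic subset of size $k^2$. The sum of its vectors has nonnegative squared length, so its color satisfies $\chi\ge-3/k^2$.

Let $J_x$ consist of any $k$ elements of this subset. Their Gram matrix satisfies

$$
-\tfrac1kI\preceq G_x-(1-\chi)I-\chi\mathbf 1\mathbf 1^T\preceq\tfrac1kI. \tag{25}
$$

Group the points according to the pair $(D_x\setminus J_x,\chi)$. There are $O(m^{d_0-k})$ groups, so it suffices to show that each has $O(m^{k-K})$ points.

Suppose first that $\chi\ge1-\delta^2/2$. Then the vectors $g_i^x$, $i\in J_x$, are within $\delta$ of one another. They are therefore within $2\delta=\kappa/5$ of one point of a fixed $\delta$-net of the sphere. By Lemma 3 and (6), this net point determines $x$ within the group. The group has $O(1)$ points.

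Now suppose that $\chi<1-\delta^2/2$. By (25),

$$
G_x\succeq\Big(\frac{\delta^2}2-\frac4k\Big)I\succeq\frac{\delta^2}4I,
$$

so Lemma 5 is available. There are two cases.

- If $\chi\ge B/k$, then $G_x\succeq\frac{\delta^2}4I+\chi\mathbf 1\mathbf 1^T$. Hence $\mathbf 1^TG_x^{-1}\mathbf 1\le1/\chi\le k/B$, and Lemma 5(a) applies.
- If $\chi<B/k$, then (25) gives $G_x\preceq(B+2)I$, and Lemma 5(b) applies.

In both cases the group has $O(m^{k-K})$ points, by the choice of $k$. This proves (24).

Summing (24) over all sets $D_0$ gives

$$
\sum_{x\ \theta\text{-fast}}\binom{d(x)}{d_0}=O(2^mm^{d_0-K}).
$$

Each point with $d(x)>m/3$ contributes at least $(m/(3d_0))^{d_0}$ to the sum. There are thus $O(2^m/m^K)$ such points. The others are counted by (3). □

## 5. Examples

**Example 1 (the exponent in Theorem 2).** Minimize $-\frac12|x|^2$ over a product of $\lfloor d/2\rfloor$ regular $q$-gons inscribed in the unit circle, with an extra factor $[-1,1]$ if $d$ is odd. Every vertex is a strict local minimizer and is θ-fast for every $\theta$. For fixed $d\ge2$ there are $\Theta(m^{\lfloor d/2\rfloor})$ vertices, and $\Lambda=O(m)$. So Theorem 2 is tight here up to a power of $\log m$.

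**Example 2 (first-order conditions are not enough).** Minimize $\sum_i(x_i-\frac12x_i^2)$ over the nonnegative orthant of $\mathbb R^m$. This is a one-sided relative of Example 2 in [13]. All $2^m$ points of $\{0,1\}^m$ are KKT points, and $\binom md$ of them lie on faces of codimension $d$. Theorems 2 and 3 therefore fail for unrestricted KKT points.

**Example 3 (exponentially many fast points).** Minimize $-\frac12|x|^2$ over a product of $m/3$ equilateral triangles centered at the origin. All $3^{m/3}$ vertices are strict local minimizers and are θ-fast for every $\theta$. No bound on the rate can make the number of limit points subexponential.

## 6. Discussion and concluding remarks

A restart scheme for the ICDA can meet exponentially many limit points with local rate $\theta$. For fixed $\theta$, Theorem 3 shows that they occupy a superpolynomially small fraction of the $2^m$ active sets. This is a counting statement. It gives neither a faster algorithm nor a lower bound on the probability that a restart succeeds.

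The proofs use only feasibility, the curvature condition (2) and the inequality (4). The theorems therefore also apply after any invertible linear change of variables, that is, when the ball constraint of [13] is replaced by a fixed ellipsoid.

Three questions remain open here:

1. Can the saving in Theorem 3 be made exponential for fixed $\theta$, as it is in Theorem 1?
2. Can the factor involving $\Lambda$ be removed from Theorem 2?
3. Can the dependence on $\theta$ be removed from Theorem 3? As $\theta$ tends to 1, the margin $\kappa$ in Lemma 2 vanishes, and our argument stops working.
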